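# Fractionally cointegrated curve time series with infinitely many stochastic trends

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cointegrating rank of a fractionally integrated curve time series without assuming that it has finitely many stochastic trends. For Gaussian curves with nonparametric short-run dynamics, the largest variance-ratio eigenvalue computed from a growing number of scores has a Tracy–Widom null limit with explicit centring and scaling. The memory parameter can be estimated accurately enough to be plugged in. The resulting test detects every cointegrating function, including those that lie in none of the approximating subspaces. If our condition on the short-run dynamics is dropped, no consistent test exists.

**MSC 2020:** Primary 62M10; secondary 60B20, 62R10.

**Keywords:** fractional cointegration, functional data, variance ratio, Tracy–Widom law.

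## 1. Introduction

Yield curves, age-specific mortality rates and cross-sectional densities are observed as sequences of functions, and such sequences are often nonstationary. Cointegration describes which linear features of the curves are nevertheless stationary. It was formulated for curves by Chang, Kim and Park (2016) and Beare, Seo and Seo (2017). Li, Robinson and Shang (2023) allowed a fractional order of integration. Nielsen, Seo and Seong (2023, 2024) and Seo and Shang (2024) count the stochastic trends with variance-ratio tests, which go back to Breitung (2002) and Nielsen (2010).

These tests assume that the number of trends is finite. The cointegrating space is then infinite-dimensional, so the existence of cointegration is assumed and never tested. Even a random walk whose increments are Brownian paths is excluded. The issue has practical relevance. Seo and Shang (2024) find five trends in mortality rates when allowing at most six, and six trends in yields when allowing at most seven. A few dominant principal components are not evidence of few trends (Onatski and Wang, 2021).

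With infinitely many trends, a fixed number of scores is typically not cointegrated even when the curves are. The number of scores must therefore grow, which leads to random matrix theory. Onatski and Wang (2018) found the limiting spectrum of Johansen's canonical correlations in large vector autoregressions. The closest earlier work is that of Bykhovskaya and Gorin (2022, 2023), who obtained Airy limits for a modified Johansen test. Their dimension is proportional to the sample size, and hence larger than ours, but their limit is proved for random walks with independent Gaussian increments. We know of no corresponding result for variance ratios, for fractional integration, or for curves.

We prove four results.

1. The largest variance-ratio eigenvalue has a Tracy–Widom limit that is free of the short-run dynamics and of the covariance operator. For memory below one, our exponent for the number of scores is sharp.
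2. The memory parameter can be estimated without affecting this limit.
3. Sequential testing recovers the cointegrating rank, whether it is zero, finite or infinite. No smoothness of the cointegrating functions is needed.
4. Without our condition on the short-run dynamics, the existence of cointegration cannot be tested consistently.

The variance ratio leads to a sample covariance matrix whose population matrix is indefinite, unbounded and of diverging aspect ratio. The edge theorem of Fan and Johnstone (2022) allows only the first of these features. Our main tool is an exact reduction that removes the other two.

Section 2 fixes notation, Section 3 gives the model, and Section 4 states the results. Section 5 concludes. All proofs are in the Appendix.

## 2. Preliminaries

Let $\mathcal H$ be a real, separable, infinite-dimensional Hilbert space, such as $L^2[0,1]$. Inequalities between self-adjoint operators are meant as quadratic forms on the complexification. A spectral density operator $f$ is normalized so that the covariance operator is $(2\pi)^{-1}\int_{-\pi}^{\pi}f$. We write $\Delta_+^\gamma$ for the fractional difference truncated at $t=1$. We write $\mathrm{TW}$ for the Tracy–Widom law of the Gaussian orthogonal ensemble and for its distribution function.

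We use the following $T\times T$ matrices.

- $\Delta$ is the first-difference matrix. $J_\gamma=\Delta^{-\gamma}$ is the lower triangular Toeplitz matrix formed from the Taylor coefficients of $(1-z)^{-\gamma}$.
- $\Pi$ subtracts the sample mean.
- $L$ is the symmetric matrix with $y'Ly=\sum_{t<T}(y_{t+1}-y_t)^2$. Its eigenvectors are $\cos\{\pi k(t-\frac12)/T\}$ for $0\le k<T$. Its eigenvalues are $\ell_k^2$, where $\ell_k=2\sin(\pi k/2T)\asymp k/T$.
- $D$ has the same eigenvectors, with eigenvalue $\ell_k$ for $k\ge1$ and $1/T$ for $k=0$.
- $\Pi_{(i,j]}$ projects on the eigenvectors with $i<k\le j$.

## 3. Fractionally cointegrated functional time series

Let $\mathcal H=\mathcal H_N\oplus\mathcal H_S$ be an unknown orthogonal decomposition.

**Assumption 1.** We observe $Z_t=\mu+\Delta_+^{-d_N}X_t+S_t$ for $0\le t\le T$. The middle term vanishes at $t=0$, and $\mu$ may be random.

(a) $d_N\in(1/2,3/2)$. The sequences $X_t\in\mathcal H_N$ and $S_t\in\mathcal H_S$ are each centred, stationary and Gaussian.

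(b) $X_t$ has a spectral density $f_X$, the operator $\Omega=f_X(0)$ is positive definite on $\mathcal H_N$, and
$$-C|\theta|\,\Omega\le f_X(\theta)-\Omega\le C|\theta|\,\Omega,\qquad|\theta|\le\pi.\tag{3.1}$$

(c) The covariance operator $C_S$ of $S_t$ is positive definite on $\mathcal H_S$. The spectral density of $S_t$ satisfies $f_S(\theta)\le C|\theta|^{-2d_S}C_S$ for some $d_S\in[0,1/2)$.

This is a Gaussian version of the model of Seo and Shang (2024), without their requirement that $\dim\mathcal H_N<\infty$. The dependence between $X_t$ and $S_t$ is arbitrary. Our target is the cointegrating rank
$$r=\dim\mathcal H_S\in\{0,1,\dots,\infty\}.$$

**Remark 3.1.** Condition (3.1) does not restrict the eigenvalues of $\Omega$. It holds for $X_t=\Sigma^{1/2}\sum_j\psi_j\xi_{t-j}$, where $\xi_t$ is standard cylindrical noise on $\mathcal H_N$, $\Sigma$ is positive definite and of trace class, $\sum_jj\|\psi_j\|<\infty$, and $\sum_j\psi_j$ is invertible. In finite dimensions it follows from Lipschitz continuity of $f_X$. Condition (c) allows any mixture of short and long memory.

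The curves are represented in nonrandom $K$-dimensional subspaces $V_K$, with orthogonal projections $P_K$. The next assumption is used only for power.

**Assumption 2.** $P_K\to I$ strongly, and $\|\Omega^{1/2}(I-P_K)\|^2=O(1/K)$.

**Remark 3.2.** By (3.1), $\Omega$ is at most a multiple of the covariance operator of $X_t$. Hence Assumption 2 holds for step functions on $K$ equal cells whenever $\mathbb E|X_t(u)-X_t(v)|^2\le C|u-v|$.

## 4. Statistical methods

Fix $\kappa\in[0,1/2]$ such that
$$d=d_N-\kappa\in(1/2,1].$$
This is always possible, and $\kappa=0$ is allowed when $d_N\le1$. Let $Y$ be the $T\times K$ matrix of demeaned scores of $\Delta_+^\kappa(Z_t-Z_0)$ in a basis of $V_K$.

### 4.1. Variance-ratio test with a growing number of scores

Fix $\alpha\in[1/2,1]$ and put
$$A_T=Y'Y,\qquad B_T=Y'J_\alpha'J_\alpha Y.$$
Seo and Shang (2024) use $\alpha=1/2$, and Breitung (2002) uses $\alpha=1$. Let $\hat\nu_1\ge\hat\nu_2\ge\cdots$ be the eigenvalues of $B_T^{-1}A_T$. To cover singular cases, define $\hat\nu_j$ as the supremum of the $x\ge0$ for which $A_T-xB_T$ has at least $j$ positive eigenvalues, with $\sup\emptyset=0$. The $\hat\nu_j$ do not depend on the basis of $V_K$.

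Define
$$\varphi(u)=u^{-2d}(1-u^{-2\alpha}),\qquad\Phi(s)=\frac1\pi\int_0^\infty\frac{-s\varphi(u)}{1-s\varphi(u)}\,du,\quad0<s<1.$$
The function $\Phi$ is strictly concave and has an interior maximizer $s_*$ (Lemma A.4). Put
$$a(d)=\Phi(s_*),\qquad b(d)=\left\{\frac{s_*^2|\Phi''(s_*)|}{2\Phi(s_*)}\right\}^{1/3},\qquad\Theta_j(d)=\frac{a(d)\,T\hat\nu_j^{1/(2\alpha)}-K}{b(d)K^{1/3}}.$$
We require that, for some $\epsilon>0$,
$$T^{\epsilon}\le K\le T^{\frac{6d-3}{6d-1}-\epsilon}.\tag{4.1}$$

**Theorem 4.1.** *Let Assumption 1 and (4.1) hold.*

*(i) If $r=0$, then $\Theta_1(d)\to_d\mathrm{TW}$.*

*(ii) If $r<\infty$, then $\limsup\mathbb P\{\Theta_{r+1}(d)>x\}\le1-\mathrm{TW}(x)$ for every $x$.*

The proof uses the model only through the constant in (3.1). Part (i) therefore applies equally to vector series of growing dimension $K$. For $d<1$, the exponent in (4.1) cannot be increased.

**Proposition 4.1.** *Let Assumption 1 hold with $r=0$, independent $X_t$ and $d<1$. If $K=o(T)$ and $K/T^{(6d-3)/(6d-1)}\to\infty$, then $\Theta_1(d)\to_p-\infty$.*

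Theorem 4.1 also describes the critical values of the existing tests, which have so far been obtained by simulation. Let $\bar B$ be a demeaned $q$-dimensional standard type II fractional Brownian motion of order $d$. Let $\widetilde B$ be its Riemann–Liouville integral of order $\alpha$. The maximum statistic of Seo and Shang (2024) for $q$ trends converges, without Gaussianity, to the largest eigenvalue $\Lambda_q$ of $(\int\widetilde B\widetilde B')^{-1}\int\bar B\bar B'$.

**Corollary 4.1.** *For $d\in(1/2,1]$ and $\alpha\in[1/2,1]$,*
$$\frac{a(d)\Lambda_q^{1/(2\alpha)}-q}{b(d)q^{1/3}}\to_d\mathrm{TW}\qquad\text{as }q\to\infty.$$

**Remark 4.1.** For $d=\alpha=1$, integration gives
$$\Phi(s)=\frac{\sqrt s-s}{2(2\sqrt s-s)^{1/2}}.$$
With the golden ratio $\mathfrak g=(1+\sqrt5)/2$, we obtain $s_*=\mathfrak g^{-4}$, $a=\frac12\mathfrak g^{-5/2}\approx0.1501$ and $b=\frac12(\sqrt5/\mathfrak g^2)^{1/3}\approx0.4744$. In particular, $\Lambda_q/q^2\to_p22+10\sqrt5$.

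### 4.2. Estimation of the memory parameter

The statistic is sensitive to errors of order $K^{-2/3}$ in $d$. To estimate $d$ more accurately than this, we pool all the scores and compare two bands of cosine transforms. The use of such transforms follows Müller and Watson (2008). Let $\Pi_1=\Pi_{(K,3K]}$, $\Pi_2=\Pi_{(6K,8K]}$ and
$$W_i(x)=Y'\Pi_iD^{2x}Y,\qquad R(x)=\operatorname{tr}\left[W_1(x)\{W_1(x)+W_2(x)\}^{+}\right],$$
where $+$ denotes the Moore–Penrose inverse. Given a lower bound $d_0\in(1/2,d]$, let $\hat d$ minimize $|R(x)-K/2|$ over $[d_0,1]$.

**Proposition 4.2.** *Let Assumption 1 and (4.1) hold, with $r<\infty$. Then, for some $C$,*
$$\hat d-d=O_p\{(K^{-1}+K/T)\log^CT\},$$
*and Theorem 4.1 holds with $\Theta_j(\hat d)$ in place of $\Theta_j(d)$.*

### 4.3. Determination of the cointegrating rank

For power we also require
$$K\ge T^{1-\frac1{2d}+\epsilon}.\tag{4.2}$$
Conditions (4.1) and (4.2) are compatible for every $d\in(1/2,1]$. For $d=1$ they allow $K\asymp T^\gamma$ with $1/2<\gamma<3/5$.

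**Theorem 4.2.** *Let Assumptions 1 and 2, (4.1) and (4.2) hold. Then $K^{-2/3}\Theta_j(\hat d)\to_p\infty$ for every finite $j\le r$.*

Let $\hat r=\min\{j\ge0:\Theta_{j+1}(\hat d)\le c_T\}$. The preceding results immediately give the following.

**Corollary 4.2.** *Assume the conditions of Theorem 4.2.*

*(i) If $c_T$ is the $1-\eta$ quantile of $\mathrm{TW}$ and $r<\infty$, then $\liminf\mathbb P(\hat r=r)\ge1-\eta$. For $r=0$ the probability tends to $1-\eta$.*

*(ii) If $c_T\to\infty$ and $c_T=O(K^{2/3})$, then $\hat r\to_pr$ for every $r\in\{0,1,\dots,\infty\}$.*

**Remark 4.2.** It may happen that $V_K\cap\mathcal H_S=\{0\}$ for all $K$. Every nonzero combination of the scores is then nonstationary. Theorem 4.2 still holds because the other trends can cancel the low frequencies of the approximation error.

### 4.4. Untestability without a condition on the short-run dynamics

Let $\Sigma$ be positive definite and of trace class on $\mathcal H$. Let $\xi_t$ be independent standard cylindrical Gaussian variables. For a unit vector $w$, put
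$$Z_t^w=\Sigma^{1/2}\{(I-w\otimes w)(\xi_0+\dots+\xi_t)+\langle\xi_t,w\rangle w\}.$$
The differences of this series form a moving average of order one.

**Proposition 4.3.**

*(i) If $w\notin\operatorname{range}\Sigma^{1/2}$, then $Z^w$ satisfies Assumption 1 with $r=0$, apart from (3.1).*

*(ii) If $w\in\operatorname{range}\Sigma$, then $Z^w$ satisfies all of Assumption 1 with $r=1$.*

*(iii) Suppose a sequence of tests has pointwise asymptotic level $\eta$ on the series in (i). Then for every $\eta'>\eta$, its power against some fixed series in (ii) is at most $\eta'$ for all large $T$.*

The proof is a category argument in the manner of Dembo and Peres (1994). Müller (2008) gives a different impossibility result for scalar series.

## 5. Conclusion

Cointegration of curves can be tested, and its rank estimated, without bounding the number of stochastic trends. The variance-ratio test needs neither a long-run covariance estimate nor simulated critical values for this purpose. Some uniformity in the short-run dynamics is unavoidable.

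Our joint limit theory assumes Gaussian data and nonrandom subspaces, and we have not studied finite-sample performance. It is also open which pairs $(d,\alpha)$ outside our range give a Tracy–Widom limit. One obstacle is that the two ends of the sample might produce outlying eigenvalues. Within our range, Lemma A.4 rules this out.

## Appendix A: Mathematical Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line. "With high probability" means with probability tending to one.

### A.1. Quadratic forms on a random subspace

Let $A$ be a symmetric matrix with eigenvalues $t_k$. For $s>0$ with $s\lambda_{\max}(A)<1$, define
$$F_A(s)=\sum_k\frac{-st_k}{1-st_k}=s\frac{d}{ds}\log\det(I-sA),\qquad z_{A,n}(s)=\frac{1-F_A(s)/n}{s}.$$
The function $F_A$ is concave. Moreover,
$$s^2z_{A,n}'(s)=-1+\frac1n\sum_k\Big(\frac{st_k}{1-st_k}\Big)^2\quad\text{is nondecreasing in }s.\tag{A.1}$$

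We use two results of Fan and Johnstone (2022): see Proposition 2.2 and Theorems 2.9 and 2.11 of their arXiv preprint, where $z_0(-s)$ is our $z(s)$. The description of the limiting support behind them is due to Silverstein and Choi (1995). Let $H$ be a symmetric $M\times M$ matrix of bounded norm, with $M\asymp n$. Let $U$ be $M\times n$ with independent $N(0,1/n)$ entries, and write $z=z_{H,n}$.

- **(FJ1)** Suppose $g\lambda_{\max}(H)<1$ and $z'<0$ on $(0,g]$. Then for fixed $\varepsilon,p>0$, $\lambda_{\max}(U'HU)\le z(g)+\varepsilon$ with probability $1-O(n^{-p})$.
- **(FJ2)** Suppose $z'(g)=0$, $z''(g)\ge c$, $c\le g\le C$ and $g\lambda_{\max}(H)\le1-c$. Then $\{2n^2/z''(g)\}^{1/3}\{\lambda_{\max}(U'HU)-z(g)\}\to_d\mathrm{TW}$.

The first lemma uses the standard Gaussian calculus of Pastur and Shcherbina (2011).

**Lemma A.1.** *Let $M$ be arbitrary, $\|H\|\le C$ and $\operatorname{tr}|H|\le Cn$. Suppose $c\le g\le C$, $g\lambda_{\max}(H)\le1-c$ and $z'(g)\le-c$. Then there is $c'>0$ such that $U'HU\le z(g)-c'$ with probability $1-O(n^{-p})$ for every $p$. With $\mathcal R=\{z(g)-U'HU\}^{-1}$, and uniformly over such $H$ and $g$,*
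$$\operatorname{tr}\mathcal R=ng+O_p(1),\qquad\operatorname{tr}(\mathcal RU'H^2U)=g\operatorname{tr}\{H^2(I-gH)^{-1}\}+O_p(1).$$

*Proof.* The derivative $z''$ is bounded near $g$. By (A.1), there is therefore $g_1=g+c_1$ such that $z'\le-c/2$ on $(0,g_1]$ and $z(g_1)\le z(g)-3c'$.

Let $H_\varepsilon$ retain the eigenvalues of $H$ of modulus at least $\varepsilon$. Its rank is at most $Cn/\varepsilon$. Put $\beta=n^{-1}\operatorname{tr}(H-H_\varepsilon)$. Bernstein's inequality and a net give
$$\|U'(H-H_\varepsilon)U-\beta I\|\le C\sqrt\varepsilon$$
with probability at least $1-2e^{-n}$. Also, $z'_{H_\varepsilon,n}\le z'$ and $z_{H_\varepsilon,n}(g_1)+\beta=z(g_1)+O(\varepsilon)$. Applying (FJ1) to $H_\varepsilon$, with $\varepsilon$ small and fixed, proves the first claim.

Take $H=\operatorname{diag}(h_k)$ and let $u_k'$ be the rows of $U$. Let $f$ be smooth, positive, bounded and Lipschitz, with $f(x)=-1/x$ for $x\le-c'/2$. For $\zeta\in[z(g),\zeta_0]$, where $\zeta_0$ is a large constant, put
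$$\mathcal R_\zeta=f(U'HU-\zeta),\qquad\bar g=n^{-1}\mathbb E\operatorname{tr}\mathcal R_\zeta,\qquad Q_k=u_k'\mathcal R_\zeta u_k.$$
Outside an event of probability $O(n^{-p})$, $\mathcal R_\zeta$ is the resolvent.

The norm $\||H|^{1/2}U\|$ has bounded moments. Hence $\bar g\ge c$, and the gradients of $\operatorname{tr}\mathcal R_\zeta$ and $\operatorname{tr}(\mathcal R_\zeta U'H^2U)$ have mean square $O(n)$. By the Poincaré inequality, both traces have variance $O(1)$.

Gaussian integration by parts gives
$$\mathbb EQ_k=\frac1n\mathbb E\{\operatorname{tr}\mathcal R_\zeta+h_kQ_k\operatorname{tr}\mathcal R_\zeta+h_k\|\mathcal R_\zeta u_k\|^2\}+O(n^{-1})=\bar g+h_k\bar g\,\mathbb EQ_k+O(n^{-1}).$$
Since $0\le\mathbb EQ_k\le C$, it follows that $1-h_k\bar g\ge c$ and
$$\mathbb EQ_k=\bar g/(1-h_k\bar g)+O(n^{-1}).\tag{A.2}$$
The resolvent identity $\zeta\operatorname{tr}\mathcal R_\zeta-n=\sum h_kQ_k$ now yields $\zeta=z(\bar g)+O(n^{-1})$.

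The number $\bar g$ is continuous in $\zeta$ and is below $g_1$ at $\zeta_0$. It cannot equal $g_1$, because $\zeta\ge z(g_1)+3c'$. Thus $\bar g<g_1$ throughout, and $\bar g=g+O(n^{-1})$ at $\zeta=z(g)$. This proves the first trace formula. The second follows by summing (A.2) against $h_k^2$. ∎

**Proposition A.1.** *Let $A=A_N$ be nonrandom, symmetric and of arbitrary size $M$. Let $G$ be an $M\times N$ standard Gaussian matrix. Suppose that, for some $\bar s>0$:*

*(a) $\bar s\lambda_{\max}(A)\le1$ and $\operatorname{tr}\min(|A|,1)\le CN$;*

*(b) $N^{-1}F_A\to\Phi_0$ pointwise on $(0,\bar s)$, and $\Phi_0(0+)=0$;*

*(c) some $s_*\in(0,\bar s)$ satisfies $\Phi_0(s_*)=1$, $\Phi_0'(s_*)=0$ and $b^3:=-s_*^2\Phi_0''(s_*)/2>0$.*

*Then*
$$\mathbb P(G'AG\le0)-\mathrm{TW}\left(\frac{\max F_A-N}{bN^{1/3}}\right)\to0.$$

*Proof.* The event depends only on the column space of $G$. We factor out a smaller random subspace, which removes the large eigenvalues. We then restrict to a larger random subspace, which reduces the dimension.

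Write $F=F_A$ and $n=\lfloor N/2\rfloor$. By (a), $N^{-1}F$ is analytic and locally bounded on $0<\operatorname{Re}s<\bar s$. Its derivatives therefore converge, by Vitali's theorem. On a small closed interval $\mathcal I$ around $s_*$, define
$$g(s)=\frac{ns}{F(s)},\qquad\sigma(s)=s-g(s),\qquad\tau(s)=\frac{\sigma(s)}{1-\{F(s)-n\}/N}.$$
At $s_*$ we have $g,\sigma\to s_*/2$, $\sigma'\to1/2$, $\tau\to s_*$ and $\tau'\to1$. We shrink $\mathcal I$ when necessary.

*Step 1: passing to a quotient.* Write $G=(\sqrt nU,G_2)$ and $H_\sigma=A(I-\sigma A)^{-1}$. For $\sigma=\sigma(s)$, we have $\|H_\sigma\|\le C$, $\operatorname{tr}|H_\sigma|\le CN$ and $I-g(s)H_\sigma\ge cI$. Furthermore,
$$z_{H_\sigma,n}(x)=\frac1x-\frac{F(\sigma+x)}{n(\sigma+x)}.$$
This vanishes at $x=g(s)$, where its derivative is close to $-2/s_*^2$. Lemma A.1 gives $U'H_\sigma U<0$ with high probability. Since $H_\sigma$ increases with $\sigma$, the same holds for all smaller $\sigma\ge0$.

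In particular $U'AU<0$. Taking a Schur complement, $G'AG\le0$ if and only if $G_2'A_1G_2\le0$, where
$$A_1=A-AU(U'AU)^{-1}U'A.$$
The matrix determinant lemma gives
$$\det(I-\sigma A_1)=\det(I-\sigma A)\,\frac{\det(U'H_\sigma U)}{\det(U'AU)}.$$
The right side has no zero on $[0,\sigma(\max\mathcal I)]$, so $\lambda_{\max}(A_1)<1/\sigma(\max\mathcal I)$.

We differentiate the logarithm, using $dH_\sigma/d\sigma=H_\sigma^2$, and apply Lemma A.1:
$$\begin{aligned}F_{A_1}(\sigma(s))&=-\sigma\operatorname{tr}H_\sigma-\sigma g\operatorname{tr}\{H_\sigma^2(I-gH_\sigma)^{-1}\}+O_p(1)\\&=\sigma F(s)/s+O_p(1)=F(s)-n+O_p(1).\end{aligned}\tag{A.3}$$

Next we bound $A_1$ from below. By (a),
$$F(1/C_0)\ge\tfrac12\#\{k:t_k\le-C_0\}-CN/C_0.$$
By (b), at most $n/2$ eigenvalues satisfy $t_k\le-C_0$ if $C_0$ is large. Let $A_0$ be $A$ with these eigenvalues set to zero. In an eigenbasis of $A$, the corresponding rows of $U$ have a bounded right inverse with high probability.

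For each $y$ there is thus a vector $x$, with $\|x\|\le C\|y\|$, for which $y+Ux$ vanishes in those coordinates. Consequently
$$y'A_1y=\max_{v}(y+Uv)'A(y+Uv)\ge(y+Ux)'A_0(y+Ux)\ge-C\|y\|^2,$$
since $\||A_0|^{1/2}U\|\le C$. Hence $\|A_1\|\le C$. As $A_1-A_0$ has rank at most $2n$, we also have $\operatorname{tr}|A_1|\le CN$.

*Step 2: passing to a subspace.* Let $U_2$ be $M\times N$ with independent $N(0,1/N)$ entries, and let $G_3$ be $N\times(N-n)$ standard Gaussian. Take them independent of each other and of $A_1$. Given $G_3$, the product $U_2G_3$ has the law of $G_2(G_3'G_3/N)^{1/2}$. With $A_2=U_2'A_1U_2$, we therefore have
$$\mathbb P(G'AG\le0)=\mathbb P(G_3'A_2G_3\le0)+o(1),\tag{A.4}$$
and $\|A_2\|\le C$ with high probability.

By (A.3), $z_{A_1,N}(\sigma(s))=1/\tau(s)+O_p(1/N)$. Convergence of concave functions implies convergence of their derivatives, so $z'_{A_1,N}(\sigma(s))$ is close to $-2/s_*^2$. We may thus apply Lemma A.1 conditionally on $A_1$. It gives $A_2\le1/\tau-c$ and $\operatorname{tr}(1/\tau-A_2)^{-1}=N\sigma+O_p(1)$. Hence
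$$F_{A_2}(\tau(s))=N-N\sigma/\tau+O_p(1)=F(s)-n+O_p(1).\tag{A.5}$$

*Step 3: locating the edge.* Let $s_N\to s_*$ maximize $F$. Then
$$F(s_N)-F(s_N\pm N^{-2/5})\asymp N^{1/5}.$$
Apply (A.5) at these three points, whose images under $\tau$ are of order $N^{-2/5}$ apart. Concavity gives
$$\max F_{A_2}-(N-n)=\max F-N+O_p(N^{1/5}).\tag{A.6}$$

Let $z=z_{A_2,N-n}$. By (A.5) and Vitali's theorem along subsequences, $z$ and its derivatives converge in probability near $s_*$. At $s_*$ the limit has value $0$, derivative $0$ and second derivative $4b^3/s_*^3$. The minimizer of $z$ and the maximizer of $F_{A_2}$ both tend to $s_*$. Evaluating $z$ at these two points shows that
$$\min z=-\frac{2+o_p(1)}{Ns_*}\{\max F_{A_2}-(N-n)\}.$$

Conditionally on $A_2$, (FJ2) applies to $G_3'A_2G_3/(N-n)$, with scale factor $\{1+o_p(1)\}s_*N^{2/3}/(2b)$. The convergence of distribution functions is uniform, because $\mathrm{TW}$ is continuous. Together with (A.4) and (A.6), this proves the result. ∎

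### A.2. Fractional sums of finite sequences

Put $\delta=K/T$ and $m=\lfloor K/4\rfloor$. Let $\Pi_{\rm lo}=\Pi_{(0,m]}$ and $\Pi_{\rm hi}=\Pi-\Pi_{\rm lo}$.

We write $x\prec y$, or $y\succ x$, if $x\le y\log^CT$ with high probability for some $C$. A bound that involves a vector holds simultaneously for all such vectors. For a centred Gaussian $T\times k$ matrix $E$ with $k\le K$, the notation $\operatorname{Cov}E\le\Gamma$ means $\operatorname{Cov}(\operatorname{vec}E)\le I_k\otimes\Gamma$. In that case
$$\|BE\|^2=O_p(\operatorname{tr}B\Gamma B'+K\|B\Gamma B'\|)\tag{A.7}$$
for nonrandom $B$. This follows from Chevet's inequality after adding independent noise.

We also use the following fact. If one side of a standard Gaussian matrix is at least twice the other, its singular values have the order of the square root of the longer side. See Vershynin (2018) for these results.

Write $p(\theta)=1-e^{i\theta}$ and $\hat y(\theta)=\sum_ty_te^{it\theta}$. Define $y'\mathcal T_\gamma y=(2\pi)^{-1}\int|p|^\gamma|\hat y|^2$.

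**Lemma A.2.** *Let $\gamma\in[0,1]$.*

*(a) If $\Pi y=y$, then $\max(\|J_\gamma y\|^2,\|J_\gamma'y\|^2)\le y'\mathcal T_{-2\gamma}y\le\|D^{-\gamma}y\|^2$.*

*(b) $\mathcal T_\gamma\prec D^\gamma$ and $D^2\le2\Delta\Delta'$.*

*(c) If $\Pi y=y$, then $\|D^{-d}y\|\prec\|J_d'y\|$.*

*Proof.* (a) The first inequality is Parseval's identity, since truncating a convolution reduces its norm.

For the second, let $\nabla$ be the $(T-1)\times T$ difference matrix. Then $L=\nabla'\nabla$ and $y=\nabla'x$ for some $x$. The matrix $\nabla\nabla'$ is the compression of multiplication by $|p|^2$. Jensen's operator inequality (Hansen, 1980) gives
$$\frac1{2\pi}\int|p|^{2-2\gamma}|\hat x|^2\le x'(\nabla\nabla')^{1-\gamma}x=\|D^{-\gamma}y\|^2.$$

(b) Split the spectrum of $D$ into $O(\log T)$ dyadic blocks. By Cauchy–Schwarz, it suffices to treat a unit vector $y$ in one block $(\lambda/2,\lambda]$.

Put $x=(0,y_2-y_1,\dots,y_T-y_{T-1})'$. Then $\|x\|\le\lambda$ and $\max_ty_t^2\le T^{-1}+2\|x\|\le3\lambda$. Summation by parts gives
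$$|p\hat y-\hat x|\le|y_1|+|y_T|\le C\sqrt\lambda.\tag{A.8}$$
Therefore
$$y'\mathcal T_\gamma y\le C\lambda^\gamma+C\int_{|\theta|>\lambda}|\theta|^{\gamma-2}(|\hat x|^2+\lambda)\le C\lambda^\gamma\log T.$$
The second claim follows from $\|\Delta'y\|^2=y'Ly+y_T^2$ and $\|y\|\le T\|\Delta'y\|$.

(c) For mean-zero $y$ in one block, $\xi=J_{1-d}x$ satisfies $\Pi J_d\xi=y$. Splitting the integral at $|\theta|=\lambda$ and using (A.8) below that point,
$$\|\xi\|^2\le C\int|\theta|^{2d-2}|\hat x|^2\le C\lambda^{2d}.$$
Summing over blocks, every mean-zero $v$ equals $\Pi J_d\xi$ for some $\xi$ with $\|\xi\|\prec\|D^dv\|$. Taking $v=D^{-2d}y$ gives
$$\|D^{-d}y\|^2=\xi'J_d'y\prec\|D^{-d}y\|\,\|J_d'y\|.\qquad∎$$

Write $B_1\approx B_2$ if, for every fixed $\varrho$, $B_1-B_2$ is the sum of a matrix of rank $O(\log^2T)$ and a matrix of norm $O(T^{-\varrho})$. Products of matrices with polynomially bounded norms preserve this relation.

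The matrix $\widetilde\Delta=\Delta+e_1e_T'$ is normal. Its modulus $\widetilde D$ has eigenvalues $2\sin\{(2k-1)\pi/2T\}$ for $1\le k\le T$.

**Lemma A.3.** *For $\gamma\in(0,1]$, $J_\gamma\approx\widetilde\Delta^{-\gamma}$ and $D^{-2\gamma}\approx\widetilde D^{-2\gamma}$.*

*Proof.* In each of the pairs $(\Delta,\widetilde\Delta)$ and $(D^2,\widetilde D^2)$, the matrices differ by rank at most two. Their resolvents therefore do too, which settles $\gamma=1$.

Each of these four matrices $B$ has symmetric part at least $T^{-2}I$. For $\gamma<1$,
$$B^{-\gamma}=\frac{\sin\pi\gamma}{\pi}\int_{\mathbb R}e^{(1-\gamma)v}(e^v+B)^{-1}dv.$$
On $|\operatorname{Im}v|\le\pi/4$, the integrand is analytic and bounded by $CT^2e^{-c|\operatorname{Re}v|}$. The trapezoidal rule with step $h$ thus has error $O(T^2e^{-\pi^2/(2h)})$ (Trefethen and Weideman, 2014, Theorem 5.1). Take $h=c/\log T$ and discard the nodes with $|v|>C\log T$. This leaves $O(\log^2T)$ resolvents. ∎

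The matrix to which we apply Proposition A.1 is
$$A_\omega=\omega^{2d}J_d'\Pi(I-\omega^{2\alpha}J_\alpha'J_\alpha)\Pi J_d.$$
Lemma A.3 controls its spectrum only up to low rank, so its largest eigenvalue needs a separate bound. The bound is a fractional relative of the Hardy–Littlewood inequality on a half-line. Put $t_\alpha=\alpha(1+\alpha)^{1+1/\alpha}$, so that $t_\alpha\ge27/16$.

**Lemma A.4.**

*(a) $\Phi''<0$, $\Phi(0+)=0$, and $\Phi$ has an interior maximizer with $s_*t_\alpha\le6/7$.*

*(b) If $\omega\to0$ and $T\omega\to\infty$, then $\limsup\lambda_{\max}(A_\omega)\le t_\alpha$.*

*Proof.* (a) Since $\varphi<1$, we may differentiate under the integral. This gives $\Phi''<0$ and $\Phi'(0+)=\infty$. Dominated convergence gives $\Phi(0+)=0$.

On $(0,1)$ put $v(u)=\log(s|\varphi(u)|)$. As $1-u^{2\alpha}\le2\alpha(1-u)$,
$$-v'(u)\ge\frac{2d+1}{u}+\frac1{1-u}\ge(1+\sqrt{2d+1})^2\ge7(2d-1).$$
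Using $\int_{\mathbb R}e^v(1+e^v)^{-2}dv=1$, we obtain
$$\pi s\Phi'(s)\le\int_0^1\frac{s|\varphi|}{(1+s|\varphi|)^2}-s\int_1^\infty\varphi\le\frac1{2d-1}\Big(\frac17-\frac{2\alpha s}{2\alpha+1}\Big).$$
Thus $s_*\le(2\alpha+1)/(14\alpha)$. Since $(1+\alpha)^{1+1/\alpha}\le4$, we get $s_*t_\alpha\le12/14$.

(b) Let $\operatorname{Re}B$ denote the symmetric part of $B$. For $x>0$, put $\rho=1/(1+x)$ and $\Gamma=(\rho^{|s-t|})_{s,t}$. Then $\operatorname{Re}(x+\Delta)^{-1}=\rho(I+\Gamma)/2$, and
$$(1-\rho^2)\Gamma^{-1}=(1-\rho)^2I+\rho L+\rho(1-\rho)(e_1e_1'+e_Te_T').$$
Comparing $y_1^2$ and $y_T^2$ with $\min_ty_t^2$ shows that, for any $w>0$,
$$y_1^2+y_T^2\le(w+2/T)\|y\|^2+y'Ly/w.$$
It follows that
$$\operatorname{Re}(x+\Delta)^{-1}\ge\frac{1}{(1+x)^2\{1+2/(Tw)\}}\cdot\frac{x}{x+w}\,(x+L/w)^{-1}.\tag{A.9}$$

Now fix $w=(1+\alpha)^{-1-1/(2\alpha)}$, and put $B=(\alpha w+\Delta/\omega)^{-\alpha}$. There is a positive measure $\varpi$ on $[\alpha w,\infty)$ with $(\alpha w+v)^{-\alpha}=\int(x+v)^{-1}\varpi(dx)$. Apply (A.9) at $(\omega x,\omega w)$ and integrate. By dominated convergence,
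$$\operatorname{Re}B\ge\chi(L^{1/2}/\omega)-o(1)I,\qquad\chi(u)=\int\frac{x\,\varpi(dx)}{(x+w)(x+u^2/w)}.$$

With $v=u^2/w$ and $h(v)=v(\alpha w+v)^{-\alpha}$, we have $\chi=\{h(v)-h(w)\}/(v-w)$. This is convex in $v$. Direct calculation gives $h'(w)=\beta:=(1+\alpha)^{-1/2}$ and $h''(w)=-\alpha\beta/w$. The tangent at $v=w$ therefore gives
$$\chi(u)\ge\beta\Big(1+\frac\alpha2-\frac{\alpha u^2}{2w^2}\Big).$$

Put $Q=1+\beta^2-2\beta\chi$. The last display says that $Q(u)\le t_\alpha u^2$. Also $Q\le1+\beta^2\le5/3\le t_\alpha$. Hence $Q(u)\le t_\alpha u^{2d}$ for all $u\ge0$. Finally, $\chi(0)=1/\beta$, so $Q(0)=\beta^2-1<0$.

The matrix $B$ equals $\omega^\alpha J_\alpha$ times a Toeplitz contraction, whose symbol is $\{p/(\alpha w\omega+p)\}^\alpha$. Hence
$$\omega^{2\alpha}\|J_\alpha y\|^2\ge\|By\|^2\ge2\beta y'By-\beta^2\|y\|^2.$$
Therefore
$$I-\omega^{2\alpha}J_\alpha'J_\alpha\le Q(L^{1/2}/\omega)+o(1)I\le\{t_\alpha+o(1)\}\omega^{-2d}L^d,$$
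where the last step uses $Q(0)<0$. By Lemma A.2(a), $\|D^d\Pi J_d\|\le1$, which completes the proof. ∎

The last lemma couples the short-run dynamics to white noise.

**Lemma A.5.** *Let (4.1) hold. Let $X$ be the $T\times k$ matrix of scores of $X_t$ in an $\Omega$-orthonormal system, where $K/2\le k\le K$. On a suitable probability space,*
$$\Pi J_dX=Y_0+E,\qquad Y_0=\Pi J_d\Xi,\qquad\operatorname{Cov}E\prec D^{2-2d},$$
*with $\Xi$ standard Gaussian. The map $D^d\Pi_{\rm lo}J_dX$, from $\mathbb R^k$ to the range of $\Pi_{\rm lo}$, has a right inverse of norm $\prec K^{-1/2}$.*

*Proof.* Let $\Sigma_X=\operatorname{Cov}(\operatorname{vec}X)$. By (3.1) and Lemma A.2(b),
$$-\Gamma\le\Sigma_X-I\le\Gamma,\qquad\Gamma=\log^CT\,(I_k\otimes D).$$
Put $B=(\Gamma^{-1}\Sigma_X\Gamma^{-1})^{1/2}$. Then $B^2\le(\Gamma^{-1}+\frac12)^2$ and $(B+I)^2\ge B^2+I\ge(\Gamma^{-1}-\frac12)^2$. The square root is operator monotone, so $\|B-\Gamma^{-1}\|\le3/2$.

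Define $\operatorname{vec}X=\Gamma B\operatorname{vec}\Xi$, which has covariance $\Sigma_X$. Then
$$\operatorname{vec}(X-\Xi)=\Gamma(B-\Gamma^{-1})\operatorname{vec}\Xi,$$
so $\operatorname{Cov}(X-\Xi)\prec D^2\le2\Delta\Delta'$. It follows that $\operatorname{Cov}E\prec\Pi\mathcal T_{2-2d}\Pi\prec D^{2-2d}$.

By Lemma A.2(c) and $k\ge2m$, the $m$ singular values of $D^d\Pi_{\rm lo}Y_0$ are $\succ\sqrt K$. By (A.7), $\|D^d\Pi_{\rm lo}E\|\prec\delta\sqrt K$. This gives the right inverse. ∎

### A.3. Proofs of the main results

Condition (4.1) implies that $\delta\le T^{-2/5}$ and that, for every $C$,
$$(\delta^{2d-1}+K^{-1})\log^CT=o(K^{-2/3}).\tag{A.10}$$

**Proof of Theorem 4.1.** Let $r=0$, and use an $\Omega$-orthonormal basis of $V_K$. Then $Y=\Pi J_dX$.

*Step 1: white noise.* Suppose $Y=Y_0$. Given $x$, define $\omega$ by $aT\omega=K+xbK^{1/3}$. Then
$$\{\Theta_1(d)\le x\}=\{\Xi'A_\omega\Xi\le0\}.$$
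Take $\bar s=0.9/t_\alpha$. By Lemma A.4, $s_*<\bar s$ and eventually $\bar s\lambda_{\max}(A_\omega)\le1$. By Lemma A.3, $A_\omega\approx\varphi(\widetilde D/\omega)$. Interlacing then gives $\operatorname{tr}\min(|A_\omega|,1)=O(K)$.

For $s<\bar s$, the function $t\mapsto-st/(1-st)$ is monotone, bounded and Lipschitz on $(-\infty,1/\bar s]$. Also, $\Psi_s=-s\varphi/(1-s\varphi)$ has bounded variation. Interlacing and a Riemann sum give
$$F_{A_\omega}(s)=\frac T\pi\int_0^2\frac{\Psi_s(v/\omega)}{\sqrt{1-v^2/4}}\,dv+O(\log^2T).$$
Put
$$k(v)=(1-v^2/4)^{-1/2}\mathbb 1\{v<2\}-1,\qquad c_d=\pi^{-1}\int_0^\infty v^{-2d}k(v)\,dv.$$
Since $|\Psi_s(u)|\le Cu^{-2d}$, dominated convergence yields
$$F_{A_\omega}(s)=T\omega\Phi(s)-sT\omega^{2d}\{c_d+o(1)\}+O(\log^2T),\tag{A.11}$$
locally uniformly in $s$.

Thus $K^{-1}F_{A_\omega}\to\Phi/a$. By (A.10), $\max F_{A_\omega}=K+xbK^{1/3}+o(K^{1/3})$. Proposition A.1 proves (i) for $Y_0$.

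*Step 2: short-run dynamics.* Write $Y=Y_0+E$ as in Lemma A.5. Apply the right inverse of $D^d\Pi_{\rm lo}Y$ to $-D^d\Pi_{\rm lo}E$. This produces a $K\times K$ matrix $W$ with
$$\|W\|\prec\delta,\qquad Y(I+W)=Y_0+E_1,\qquad E_1=\Pi_{\rm hi}(E+YW).$$
The change of basis $I+W$ leaves $\hat\nu_1$ unchanged.

By Lemma A.2(a), $\operatorname{Cov}Y_0\le D^{-2d}$. Since $1/2<d\le1$, (A.7) gives
$$\|D^{1/2}\Pi_{\rm hi}Y_0\|^2\prec T,\qquad\|D^{-1/2}\Pi_{\rm hi}E\|^2\prec T,\qquad\|D^{-1/2}\Pi_{\rm hi}Y_0\|^2\prec K\delta^{-1-2d}\le T\delta^{-2}.$$
Hence $\|D^{-1/2}E_1\|^2\prec T$, and
$$\|Y_0'E_1\|+\|E_1'E_1\|\prec T.$$

Lemma A.2(c), applied on the range of $\Pi_{(0,2K]}$, gives the first bound below. The second holds with high probability by Step 1.
$$\|Y_0u\|^2\succ K\delta^{-2d}\|u\|^2,\qquad\|J_\alpha Y_0u\|\ge c\delta^{-\alpha}\|Y_0u\|.\tag{A.12}$$
Adding $E_1$ therefore changes $\|Y_0u\|^2$ by a relative amount $\prec\delta^{2d-1}$.

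Since $\alpha\ge1/2$,
$$\|J_\alpha E_1\|\le\|D^{-\alpha}E_1\|\prec\delta^{1/2-\alpha}\sqrt T.$$
By (A.12), adding $E_1$ changes $\|J_\alpha Y_0u\|$ by a relative amount $\prec\delta^d\le\delta^{2d-1}$. The relative change in $\hat\nu_1$ is thus $o_p(K^{-2/3})$ by (A.10), which proves (i).

*Step 3: finite rank.* Choose a subspace of $V_K\cap\mathcal H_N$ of dimension $K-r$. By the min–max principle, $\hat\nu_{r+1}$ is at most the largest eigenvalue computed on that subspace. Steps 1 and 2 apply there, and $r=o(K^{1/3})$. This proves (ii). ∎

**Proof of Proposition 4.1.** The derivation of (A.11) uses only $T^\epsilon\le K=o(T)$. Direct integration gives $\int_0^\infty v^{-2}k(v)\,dv=0$. The function $k$ is positive on $(0,2)$ and negative on $(2,\infty)$. Hence, for $d<1$,
$$\pi c_d=\int_0^\infty v^{-2}k(v)(v^{2-2d}-2^{2-2d})\,dv<0.$$
By assumption, $T\omega^{2d}/K^{1/3}\to\infty$. So $(\max F_{A_\omega}-K)/K^{1/3}\to\infty$ for every fixed $x$. Proposition A.1 gives $\mathbb P\{\Theta_1(d)\le x\}\to1$. ∎

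**Proof of Corollary 4.1.** Take $K=q$ and $T=q^{C_1}$, with $C_1$ a large integer. Form $\Xi$ from the normalized increments of the Brownian motion that drives $\bar B$. Identify sequences with step functions on $[0,1]$.

The entries of $J_\gamma$ at lag $j\ge1$ are $j^{\gamma-1}\{1+O(1/j)\}/\Gamma(\gamma)$. Hence $T^{-d}J_d$ is within $O(T^{1/2-d})$ of the Riemann–Liouville operator in Hilbert–Schmidt norm. By Schur's test, the corresponding error for $T^{-\alpha}J_\alpha$ is $O(T^{-\alpha})$ in operator norm.

As maps from $\mathbb R^q$ to $L^2$, the normalized $Y_0$ and $J_\alpha Y_0$ are therefore within $O_p(\sqrt q\,T^{1/2-d})$ of $\bar B$ and $\widetilde B$. By (A.12), their smallest singular values are $\succ q^{1/2-d-\alpha}$. For large $C_1$, it follows that $\Lambda_q=T^{2\alpha}\hat\nu_1\{1+o_p(1/q)\}$. Theorem 4.1 completes the proof. ∎

**Proof of Proposition 4.2.** We have $R(x)=\operatorname{tr}(\Pi_1\mathcal P_x)$, where $\mathcal P_x$ projects on the column space of $(\Pi_1+\Pi_2)D^xY$. Restricting to a $(K-r)$-dimensional subspace of $V_K\cap\mathcal H_N$ changes $R(x)$ by at most $r$ for every $x$. We make this restriction and write $Y=Y_0+E$.

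By Lemmas A.2 and A.3,
$$(\Pi_1+\Pi_2)D^dY_0=\Gamma^{1/2}G,\qquad I\prec\Gamma\le I,\qquad\Gamma\approx I,$$
where $G$ is a $4K\times(K-r)$ standard Gaussian matrix.

By (A.7), $\|(\Pi_1+\Pi_2)D^dE\|\prec\delta\sqrt K$. Deleting $E$ thus changes $\mathcal P_d$ by $\prec\delta$ in norm, and changes $R(d)$ by $\prec K\delta$.

All but $O(\log^2T)$ eigenvalues of $\Gamma$ are $1+O(T^{-2})$. Setting those close eigenvalues equal to one has a negligible effect. The resulting column space shares a subspace of codimension $O(\log^2T)$ with that of $G$. Replacing $\Gamma$ by $I$ therefore changes $R(d)$ by $\prec1$.

For $G$ itself, the trace has mean $(K-r)/2$ by symmetry. Its variance is $O(1)$ by the Poincaré inequality on the rotation group. Hence
$$|R(d)-K/2|\prec1+K\delta.$$

Write $R(x)=\sum_j\rho_j(x)/\{1+\rho_j(x)\}$, where the $\rho_j(x)$ are the ordered eigenvalues of $W_2(x)^{-1}W_1(x)$. The bounds above give $1\prec\rho_j(d)\prec1$. Since $(\ell_{6K}/\ell_{3K})^2\to4$, we have $\rho_j(x)\le e^{d-x}\rho_j(d)$ for $x>d$, and the reverse inequality for $x<d$. Consequently
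$$|R(x)-R(d)|\succ K|x-d|\quad\text{on }[d_0,1].$$
This proves the rate.

By the implicit function theorem, $a$ and $b$ are smooth and positive in $d$. By (A.10), $\hat d-d=o_p(K^{-2/3})$, which proves the last claim. ∎

**Proof of Theorem 4.2.** Regard $Y=Y^N+Y^S$ as a map on $V_K$, split into its trend and stationary parts. Put
$$|u|_N^2=\langle\Omega u,u\rangle,\qquad|u|_S^2=\langle C_Su,u\rangle,\qquad\vartheta=\delta^{2d-1}.$$

*Step 1: bounds for the two parts.* In coordinates that are orthonormal for the respective seminorm,
$$\operatorname{Cov}Y^N\le CD^{-2d},\qquad\operatorname{Cov}Y^S\prec D^{-2d_1}\tag{A.13}$$
for some $d_1\in[0,1/2)$. The first bound follows from Lemma A.2(a). When $\kappa=0$, so does the second, with $d_1=d_S$.

In general, $Y^S$ is $\Pi J_{1-\kappa}$ applied to the scores of $S_t-S_{t-1}$, whose covariance is at most $C\mathcal T_1$. Let $\kappa>0$, let $y$ be a mean-zero unit vector in a dyadic block at $\lambda$, and put $v=J_{1-\kappa}'y$. Lemma A.2 gives $\|v\|\le C\lambda^{\kappa-1}$ and $\|Dv\|\prec\lambda^\kappa$. Hence $v'\mathcal T_1v\prec\lambda^{2\kappa-1}$, and (A.13) holds with $d_1=1/2-\kappa$.

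We also claim that, with high probability,
$$\|\Pi_{\rm hi}Y^Su\|^2\ge cT|u|_S^2\quad\text{for all }u\in V_K.\tag{A.14}$$
Fix $u$ with $|u|_S=1$. By Assumption 1(c), at most half the spectral mass of $\langle S_t,u\rangle$ lies in a fixed small neighbourhood of zero. The covariance matrix of its differences thus has diagonal entries at least $c$ and norm at most $C$. It therefore has at least $cT$ eigenvalues above $c$.

The same holds for the covariance matrix of $\Pi_{\rm hi}Y^Su$, because $\|J_{1-\kappa}^{-1}\|\le2$ and $m=o(T)$. So (A.14) fails at $u$ with probability at most $e^{-cT}$. By (A.7), $Y^S$ has norm at most $T^2$ with respect to $|\cdot|_S$, with high probability. A net of mesh $T^{-2}$ has $e^{o(T)}$ points, and the claim follows.

*Step 2: cancelling the low frequencies.* Fix $\eta>0$ with $3\eta\le\epsilon$ and $\delta^{1-2d_1}\le T^{-3\eta}$. We show that, with high probability, there is a $j$-dimensional subspace of $V_K$ on which
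$$\Pi_{\rm lo}Yu=0,\qquad|u|_N^2\le\vartheta T^{-\eta}|u|_S^2.\tag{A.15}$$

Diagonalize the two forms simultaneously. This gives $V_K=V^-\oplus V^+$, where the inequality in (A.15) holds on $V^-$ and is reversed on $V^+$. If $\dim V^-\ge m+j$, a dimension count gives (A.15). We may therefore assume that $\dim V^+\ge K/2$.

By (A.7) and (A.13),
$$\|D^d\Pi_{\rm lo}Y^Nu\|^2\prec K|u|_N^2,\qquad\|D^d\Pi_{\rm lo}Y^Su\|^2\prec K\vartheta T^{-3\eta}|u|_S^2.\tag{A.16}$$
On $V^+$, the second bound is at most $KT^{-2\eta}|u|_N^2$. By Lemma A.5, the restriction of $D^d\Pi_{\rm lo}Y$ to $(V^+,|\cdot|_N)$ thus has a right inverse of norm $\prec K^{-1/2}$.

Fix a $j$-dimensional subspace of $\mathcal H_S$. For $v$ in it, put $u_0=P_Kv$. Then $\Omega^{1/2}u_0=-\Omega^{1/2}(I-P_K)v$, and $|u_0|_S\ge c\|v\|$ for large $K$. Condition (4.2) gives $1/K\le\vartheta T^{-\epsilon}$. Assumption 2 therefore yields
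$$|u_0|_N^2\le C\vartheta T^{-3\eta}|u_0|_S^2.$$

The right inverse and (A.16) provide $w\in V^+$, linear in $u_0$, such that
$$\Pi_{\rm lo}Y(u_0+w)=0,\qquad|w|_N^2\prec\vartheta T^{-3\eta}|u_0|_S^2.$$
As $w\in V^+$, we also have $|w|_S^2\prec T^{-2\eta}|u_0|_S^2$. The vectors $u_0+w$ thus form a $j$-dimensional subspace that satisfies (A.15).

*Step 3: the variance ratio.* Let $u$ satisfy (A.15), put $y=Yu$, and fix an integer $M$. By (A.7) and (A.13),
$$\|\Pi_{\rm hi}Y^Nu\|^2\prec\frac T\vartheta|u|_N^2\le T^{1-\eta}|u|_S^2,\qquad\|\Pi_{(m,MK]}Y^Su\|^2\prec T\delta^{1-2d_1}|u|_S^2.$$
Together with (A.14), these bounds give $\|y\|^2\ge cT|u|_S^2$ and $\|\Pi_{(m,MK]}y\|=o_p(1)\|y\|$. Since $\Pi_{\rm lo}y=0$,
$$\|J_\alpha y\|^2\le\|D^{-\alpha}y\|^2\le C\delta^{-2\alpha}\{o_p(1)+M^{-2\alpha}\}\|y\|^2.$$
As $M$ is arbitrary, $\hat\nu_j/\delta^{2\alpha}\to_p\infty$. The functions $a$ and $b$ are bounded away from zero and infinity on $[d_0,1]$, so the theorem follows. ∎

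**Proof of Proposition 4.3.** (i) The long-run covariance operator of $Z_t^w-Z_{t-1}^w$ is $\Sigma^{1/2}(I-w\otimes w)\Sigma^{1/2}$. It is positive definite when $w\notin\operatorname{range}\Sigma^{1/2}$.

(ii) Write $w=\Sigma h$, and put $e=\Sigma^{1/2}h$ and $\mathcal H_S=\operatorname{span}\{e\}$. Then $\langle Z_t^w,e\rangle=\langle\xi_t,w\rangle$ is white noise.

For $v\perp e$, decompose $\Sigma^{1/2}v=\beta w+x$ with $x\perp w$. Then
$$\langle f_X(\theta)v,v\rangle=\|x\|^2+|p(\theta)|^2|\beta|^2.$$
Since $\Sigma^{1/2}v\perp h$ and $\langle w,h\rangle=\|e\|^2>0$, we have $|\beta|\le C\|x\|$. This gives Assumption 1(b).

(iii) Let $\pi_T(w)$ be the rejection probability. For nearby $w$ and $w'$, the two series before multiplication by $\Sigma^{1/2}$ differ only in the plane spanned by $w$ and $w'$. The components in that plane are independent of the remaining components. Their laws are nondegenerate Gaussian laws on $\mathbb R^{2(T+1)}$ that differ by a small rotation. Hence $\pi_T$ is continuous on the unit sphere.

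The closed sets
$$\mathcal F_n=\{w:\pi_T(w)\le\eta'\text{ for all }T\ge n\}$$
cover the sphere except possibly for points of $\operatorname{range}\Sigma^{1/2}$. Those points form a countable union of compact sets, each nowhere dense in the sphere. By Baire's theorem, some $\mathcal F_n$ has nonempty interior. It therefore contains a unit vector of the dense subspace $\operatorname{range}\Sigma$. ∎
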